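\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Information Design in Optimal Auctions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buyers with i.i.d.\ values in $\{0,1\}$ receive independent private signals, and the seller responds with Myerson's auction, breaking ties in favor of surplus. For this model, \citet{CY} found the unique symmetric seller-worst information structure and the unique symmetric buyer-optimal one. We give one short proof of both theorems, for every number of buyers and every prior mean in $(0,1)$, including uniqueness and the thresholds. The proof bounds the quantile function of an arbitrary signal distribution by an average of truncated Pareto quantile functions. Both problems then reduce to maximizing a function of one variable, whose maximizers are counted by Rolle's theorem.
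\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} information design; optimal auction; revenue curve; truncated Pareto distribution; weak duality.}

\section{Introduction}

A seller offers one good to $n$ buyers, each of whom values it at $1$ with probability $p$ and at $0$ otherwise, independently of the others. A designer decides how much each buyer privately learns about his own value, and the seller then runs the optimal auction of \citet{My}. Which symmetric information structure is worst for the seller, and which is best for the buyers?

With one buyer, the truncated Pareto distribution of \citet{RS} answers both questions. \citet{CY} answer them for every $n$ and show that the answers can differ. The seller-worst distribution is truncated Pareto, with a low virtual value that turns positive once $p$ passes a threshold. The buyer-optimal distribution has a threshold of the same kind, and a second one below which it has an atom at zero. This paper gives a shorter proof of these two theorems.

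The original proof works through necessary conditions. It shows that an optimum exists, and uses successive modifications of the signal distribution to show that an optimum is regular, with nonnegative virtual values, away from zero. It then passes to the distribution of virtual values by solving a differential equation and taking limits. An Euler--Lagrange analysis leaves two finite-dimensional programs, which are solved separately.

Several other papers are close. For two buyers, the saddle point of \citet{BT} and \citet{Zh} certifies the seller-worst distribution by means of a second-price auction with a random reserve. That format does not suffice in general for $n\ge3$ \citep{BT}, and the certificate concerns revenue only. \citet{BCTYZ} obtain such saddle points for all $n\ge2$ by pointwise optimization of a Lagrangian, with constraints on expected order statistics in place of the mean. \citet{BHM} also characterize bidder-optimal information in optimal auctions, and find a generalized Pareto segment with full disclosure on either side. Our argument relies on the mean being the only constraint, and we claim nothing for nonbinary priors.

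Our proof rests on one chain of inequalities, valid for every signal distribution. Two observations make it work. First, the definition of ironing already says that the quantile function lies below an average of truncated Pareto quantile functions. Second, replacing the Lagrangian weight on each quantile by its positive part allows this bound to be integrated, and it removes the atom at zero as a separate variable. Existence, regularity and uniqueness all come out of the case of equality, and the two design problems differ only in a parameter.

We owe three things to \citet{CY}: the use of the distribution of virtual values, the multiplier on the mean constraint, and the idea of examining the sign of a second derivative. Comparison with truncated Pareto distributions goes back to \citet{RS}. The revenue curve in quantile space comes from \citet{My} and \citet{BR}; \citet{BHM26} survey quantile methods in information design.

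Section \ref{model} sets up the model and Section \ref{results} states the theorems. Section \ref{solution} proves them in full. Section \ref{asym} deduces the seller-worst result for asymmetric signals, and Section \ref{conclusion} concludes. The appendix, which the theorems do not need, computes the thresholds.

\section{Model}\label{model}

\subsection{Information structure}

Fix $n\ge1$ and $p\in(0,1)$. We identify a buyer's signal with his posterior expected value. Since values are binary, a symmetric information structure is any CDF $G$ on $[0,1]$ with mean $p$, from which the $n$ signals are drawn independently. Call such a $G$ \emph{feasible}.

Let $X(u)=\inf\{x:G(x)>u\}$, for $u\in[0,1)$, be the quantile function. Buyer $i$'s signal can be written $X(u_i)$, with the $u_i$ independent and uniform. Thus $\int_0^1X=p$, and the highest quantile has density
\[
w(u)=nu^{n-1}.
\]

\subsection{Information design problem}

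The \emph{revenue curve} is $R(u)=(1-u)X(u)$. Let $\bar R$ be its least concave majorant. The \emph{ironed virtual value} at quantile $u\in(0,1)$ is $\varphi(u)=-\bar R'(u)$, taking right derivatives.\footnote{This is the usual definition written in quantiles; see \citet{My} and, for general distributions, \citet{MS}. \citet{CY} convexify a constant minus $R$, which is the same operation.} It is nondecreasing. Since $0\le R(u)\le\bar R(u)\le1-u$, we have
\begin{equation}\label{iron}
(1-u)X(u)\le\bar R(u)=\int_u^1\varphi(t)\dd t
\qquad\text{and}\qquad\varphi\le1 .
\end{equation}
Let $F(z)=\Pr(\varphi(u_i)\le z)$, and write $y^+=\max\{y,0\}$.

As in \citet{CY}, the seller runs the optimal auction and breaks ties in favor of surplus. So a buyer with the highest signal wins if his ironed virtual value is nonnegative, and otherwise the good is unsold. Revenue and total surplus are
\[
\Pi(G)=\mathbb E\max_i\varphi(u_i)^+=\int_0^1\bigl(1-F(z)^n\bigr)\dd z,
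\qquad
S(G)=\int_{\{\varphi\ge0\}}w(u)X(u)\dd u .
\]
The designer maximizes
\[
W(G)=\alpha S(G)-\Pi(G)
\]
over feasible $G$. The \emph{seller-worst} problem is $\alpha=0$ and the \emph{buyer-optimal} problem is $\alpha=1$. The distribution $G$ may be irregular and may have atoms and gaps.

\section{Main results}\label{results}

For $0\le a<1$ and $0\le k<y<1$, define
\begin{equation}\label{family}
G_{a,k,y}(x)=
\begin{cases}
a,& x\in[0,y);\\[2pt]
1-\dfrac{(1-a)(y-k)}{x-k},& x\in[y,1);\\[6pt]
1,& x=1.
\end{cases}
\end{equation}
This is a truncated Pareto distribution with virtual value $k$ on $[y,1)$, together with an atom of size $a$ at zero. The following are Theorems 1 and 2 of \citet{CY}. The thresholds in them depend only on $n$.

\begin{theorem}\label{seller}
For every $n\ge1$ and $p\in(0,1)$, there is exactly one symmetric seller-worst information structure, and it has the form $G_{0,k_s,x_s}$. There is a threshold $p_s$ such that $k_s=0$ for $p\le p_s$ and $k_s>0$ for $p>p_s$.
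\end{theorem}

\begin{theorem}\label{buyer}
For every $n\ge1$ and $p\in(0,1)$, there is exactly one symmetric buyer-optimal information structure, and it has the form $G_{\theta_0,k_b,x_b}$. There are thresholds $r_b<p_b$ such that
\begin{enumerate}
\item[(i)] $\theta_0>0$ and $k_b=0$ for $p<r_b$;
\item[(ii)] $\theta_0=k_b=0$ for $r_b\le p\le p_b$;
\item[(iii)] $\theta_0=0$ and $k_b>0$ for $p>p_b$.
\end{enumerate}
\end{theorem}

The proof also recovers Chen and Yang's formulas for the thresholds and their limit result. Put
\[
m(t)=(1-t)\bigl(1-\log(1-t)\bigr),\qquad T(t)=\int_0^t\frac{u^{n-1}}{1-u}\dd u .
\]
The function $m$ decreases strictly and continuously from $m(0)=1$ to $m(1)=0$.

\begin{proposition}\label{thresholds}
We may take $p_s=p_b=1$ for $n\le2$, and $r_b=0$ for $n=1$. In the other cases, $p_s=m(\theta_s)$, $p_b=m(\theta_b)$ and $r_b=m(\theta_r)$, where $\theta_s$, $\theta_b$ and $\theta_r$ are, respectively, the unique roots in $(0,1)$ of
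\begin{equation}\label{roots}
n\bigl(1-m(t)\bigr)=-t\log(1-t),\qquad
t^{n-2}\bigl(1-m(t)\bigr)=T(t),\qquad
t^{n-1}=T(t).
\end{equation}
These roots increase with $n$. For $n\ge3$ we have $p_s<p_b$ and $k_b\le k_s$.
\end{proposition}

\begin{corollary}\label{limit}
For fixed $p$, the distributions in Theorems \ref{seller} and \ref{buyer} converge weakly to the point mass at $p$ as $n\to\infty$.
\end{corollary}

\section{The solution}\label{solution}

Fix any $\alpha\ge0$. There are three steps.
\begin{enumerate}
\item For each multiplier $\lambda$, we bound $W(G)-\lambda p$ by the maximum of a function $H_\lambda$ on $[0,1]$, and identify the case of equality (Lemmas \ref{bound} and \ref{verify}).
\item We show that $H_\lambda$ has at most one positive maximizer (Lemma \ref{rolle}).
\item We choose $\lambda$ to match the mean.
\end{enumerate}

\subsection{Preliminary lemmas}

For $\theta\in[0,1]$ and $\lambda\in\mathbb R$, define
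\[
P_\theta(u)=\min\Bigl\{1,\frac{1-\theta}{1-u}\Bigr\},
\qquad
H_\lambda(\theta)=\int_0^1\bigl(\alpha w(u)-\lambda\bigr)^+P_\theta(u)\dd u-(1-\theta^n).
\]
Here $P_\theta$ is the quantile function of a truncated Pareto distribution with mean $m(\theta)$, and $P_0\equiv1$. The function $H_\lambda(\theta)$ is jointly continuous. It is $C^2$ in $\theta\in[0,1)$, with
\begin{equation}\label{deriv}
H_\lambda'(\theta)=n\theta^{n-1}-\int_0^\theta\frac{(\alpha w(u)-\lambda)^+}{1-u}\dd u .
\end{equation}

\begin{lemma}\label{bound}
For every feasible $G$ and every $\lambda$,
\begin{equation}\label{chain}
\begin{aligned}
W(G)-\lambda p
&\le\int_0^1(\alpha w-\lambda)X\dd u-\Pi(G)
\le\int_0^1(\alpha w-\lambda)^+X\dd u-\Pi(G)\\
&\le\int_0^1H_\lambda(F(z))\dd z
\le\max_{[0,1]}H_\lambda .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The first two inequalities hold because $X\ge0$, and the last is clear. For the third, note that $\{\varphi>z\}$ is an interval with endpoints $F(z)$ and $1$. By \eqref{iron},
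\begin{equation}\label{average}
X(u)\le\frac1{1-u}\int_u^1\varphi(t)^+\dd t
=\int_0^1\frac{\min\{1-u,\,1-F(z)\}}{1-u}\dd z
=\int_0^1P_{F(z)}(u)\dd z .
\end{equation}
Multiply by $(\alpha w(u)-\lambda)^+$, integrate over $u$, and subtract $\Pi(G)=\int_0^1(1-F^n)$.
\end{proof}

For $\lambda<\alpha n$, let $a(\lambda)\in[0,1)$ be the point such that $\alpha w<\lambda$ on $(0,a(\lambda))$ and $\alpha w>\lambda$ on $(a(\lambda),1)$. It is $0$ if $\alpha=0$ or $n=1$, and $(\lambda^+/(\alpha n))^{1/(n-1)}$ otherwise. Our candidates are the quantile functions
\begin{equation}\label{candidate}
X_{a,k,\theta}(u)=\mathbf 1\{u\ge a\}\,\bigl(k+(1-k)P_\theta(u)\bigr).
\end{equation}
For $0\le a<\theta<1$ and $0\le k<1$, inverting \eqref{candidate} gives the CDF $G_{a,k,y}$ in \eqref{family}, with $y=k+(1-k)(1-\theta)/(1-a)$.

\begin{lemma}\label{verify}
Let $\lambda<\alpha n$, $a=a(\lambda)<\theta<1$ and $0\le k<1$. Suppose that $X_{a,k,\theta}$ has mean $p$ and that either
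\begin{enumerate}
\item[(a)] $\theta$ is the only maximizer of $H_\lambda$, and $k=0$; or
\item[(b)] the maximizers of $H_\lambda$ are exactly $0$ and $\theta$, and $a=0$.
\end{enumerate}
Then the distribution with quantile function $X_{a,k,\theta}$ is the unique feasible maximizer of $W$.
\end{lemma}

\begin{proof}
The candidate's revenue curve vanishes on $[0,a)$. On $[a,1)$ it is continuous, with slope $-k$ up to $\theta$ and slope $-1$ afterwards. If $a=0$, it is concave. If $a>0$, then $k=0$, and ironing only inserts the rising chord from $(0,0)$ to $(a,1-\theta)$. So $\varphi$ is negative on $(0,a)$, equals $k$ on $(a,\theta)$, and equals $1$ on $(\theta,1)$. Hence $F=0$ on $[0,k)$ and $F=\theta$ on $[k,1)$.

The first two inequalities in \eqref{chain} are now equalities because $X=0$ on $(0,a)$. So is the third, because \eqref{average} is an equality on $(a,1)$, and so is the fourth, by (a) or (b). The candidate is therefore optimal.

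Any optimal $G$ must then also give equality throughout \eqref{chain}. By the fourth equality, $F(z)$ maximizes $H_\lambda$ for almost every $z\in[0,1]$. So $F=0$ on a set of some measure $\kappa$, and $F=\theta$ almost everywhere else. By the second and third equalities, almost everywhere, $X=0$ on $(0,a)$ and $X=\kappa+(1-\kappa)P_\theta$ on $(a,1)$. In case (a), $\kappa=0=k$. In case (b), the mean constraint $\kappa+(1-\kappa)m(\theta)=p$ forces $\kappa=k$.
\end{proof}

\subsection{The case with $n=1$}

Choose $\theta\in(0,1)$ with $m(\theta)=p$, and let $\lambda=\alpha+1/\log(1-\theta)<\alpha$. By \eqref{deriv}, $H_\lambda'(t)=1-\log(1-t)/\log(1-\theta)$, so $\theta$ is the only maximizer of $H_\lambda$. By Lemma \ref{verify}(a), the unique optimum is $P_\theta$, the distribution of \citet{RS}. Both theorems hold with $r_b=0$ and $p_s=p_b=1$.

\subsection{The case with $n\ge2$}\label{many}

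\begin{lemma}\label{rolle}
For $n\ge2$ and every $\lambda$, the function $H_\lambda$ has at most one maximizer in $(0,1]$.
\end{lemma}

\begin{proof}
By \eqref{deriv}, $H_\lambda'(0)=0$, and on $(0,1)$ the second derivative has the sign of
\[
g(t)=t^{2-n}(1-t)H_\lambda''(t)=n(n-1)(1-t)-\bigl(\alpha nt-\lambda t^{2-n}\bigr)^+ .
\]
This function is strictly decreasing if $\lambda\ge0$ or $n=2$, and strictly concave otherwise.

Suppose that $0<s<s'\le1$ are maximizers. Then $H_\lambda'(s)=0$ and $g(s)\le0$. By Rolle's theorem, $H_\lambda'$ has a third zero in $(s,s')$, and so $g$ has a zero on each side of $s$. But a strictly decreasing function cannot have two zeros, and a strictly concave function is positive between two zeros.
\end{proof}

\begin{proof}[Proof of Theorems \ref{seller} and \ref{buyer} for $n\ge2$]
By \eqref{deriv}, $H_\lambda'$ is nondecreasing in $\lambda$. So the closed set of $\lambda$ for which $0$ maximizes $H_\lambda$ contains, with each of its points, all smaller ones. It contains $-n$, since $H_{-n}'(t)\le nt^{n-1}-nt\le0$. It omits $0$, since $H_0'(t)=nt^{n-1}-O(t^n)$ is positive for small $t>0$. The set is therefore $(-\infty,\lambda^*]$ for some $\lambda^*<0$.

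For $\lambda\in(\lambda^*,\alpha n]$, Lemma \ref{rolle} shows that $H_\lambda$ has a unique maximizer $\theta(\lambda)>0$. Being unique, it is continuous in $\lambda$. We have $\theta(\alpha n)=1$, since $H_{\alpha n}(t)=t^n-1$. For $\lambda<\alpha n$, the derivative \eqref{deriv} is positive on $(0,a(\lambda)]$ and tends to $-\infty$ at $1$, so
\[
a(\lambda)<\theta(\lambda)<1 .
\]
Raising $\lambda$ thus raises $H_\lambda'$ weakly everywhere, and strictly at its zero $\theta(\lambda)$. Hence $\theta(\cdot)$ is strictly increasing. Define
\[
\theta^*=\lim_{\lambda\downarrow\lambda^*}\theta(\lambda),\qquad
p^*=m(\theta^*),\qquad r=m(\theta(0)).
\]
Then $r<p^*$, and $r=0$ if $\alpha=0$.

\emph{Case 1: $p<p^*$.} The mean $\int_{a(\lambda)}^1P_{\theta(\lambda)}(u)\dd u$ decreases strictly and continuously from $p^*$ to $0$ as $\lambda$ runs through $(\lambda^*,\alpha n)$. Take the $\lambda$ at which it equals $p$. By Lemma \ref{verify}(a), the unique optimum is $X_{a(\lambda),0,\theta(\lambda)}$. Its atom $a(\lambda)$ is positive exactly when $\lambda>0$, that is, when $p<r$.

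\emph{Case 2: $p\ge p^*$.} Then $p^*<1$, so $\theta^*\in(0,1)$. By continuity $\theta^*$ maximizes $H_{\lambda^*}$, and by Lemma \ref{rolle} the maximizers are exactly $0$ and $\theta^*$. Also $a(\lambda^*)=0$, since $\lambda^*<0$. By Lemma \ref{verify}(b), the unique optimum is $X_{0,k,\theta^*}$ with
\begin{equation}\label{k}
k=\frac{p-p^*}{1-p^*},
\end{equation}
which is positive exactly when $p>p^*$.

Taking $\alpha=0$ and $p_s=p^*$ gives Theorem \ref{seller}. Taking $\alpha=1$ and $(r_b,p_b)=(r,p^*)$ gives Theorem \ref{buyer}.
\end{proof}

\section{Asymmetric information structures}\label{asym}

Theorem 3 of \citet{CY} now follows at once. As in their proof, the tool is the inequality between arithmetic and geometric means.

\begin{theorem}
Suppose that the buyers may receive independent signals from different distributions $G_1,\dots,G_n$ on $[0,1]$, each with mean $p$. Then the optimal revenue is smallest exactly when every $G_i$ is the distribution in Theorem \ref{seller}.
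\end{theorem}

\begin{proof}
Let $F_i$ be the CDF of buyer $i$'s ironed virtual value. Since $\prod_iF_i\le\frac1n\sum_iF_i^n$, the optimal revenue satisfies
\[
\int_0^1\Bigl(1-\prod_{i=1}^nF_i(z)\Bigr)\dd z\ge\frac1n\sum_{i=1}^n\Pi(G_i),
\]
with equality if the $G_i$ coincide. Apply Theorem \ref{seller} to each term on the right.
\end{proof}

\section{Conclusion}\label{conclusion}

With binary values, both symmetric design problems are solved by the bound \eqref{average} and one multiplier. For $n\ge2$, the multiplier also accounts for the three regimes of Theorem \ref{buyer}. A positive multiplier gives the lowest quantiles negative weight, which creates the atom at zero. A multiplier in $(\lambda^*,0]$ selects a single $P_\theta$. At $\lambda^*$, when $n\ge3$, the designer is indifferent between $P_{\theta^*}$ and the constant $P_0$, and the weight placed on $P_0$ is the low virtual value. Since Section \ref{solution} allows any $\alpha\ge0$, the optimum is unique and of the form \eqref{family} for every nonnegative weight on total surplus. The argument does not address the buyer-optimal problem with asymmetric signals.

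\appendix
\section{Omitted proofs}

We keep the notation of Section \ref{many}, with $n\ge2$ and $\alpha\in\{0,1\}$.

\subsection{Proof of Proposition \ref{thresholds}}

Let $n=2$. If $\theta^*>0$, then $H_{\lambda^*}'$ vanishes at $0$, at $\theta^*$ and, by Rolle's theorem, in between. The strictly decreasing function $g$ would then have two zeros. So $\theta^*=0$ and $p^*=1$.

Let $n\ge3$, $\lambda\in(\lambda^*,0)$ and $t=\theta(\lambda)$. By \eqref{deriv}, $H_\lambda'(t)=0$ gives $|\lambda|t\le nt^{n-1}$. Then $g(t)\le0$ gives $(n-1)(1-t)\le\alpha t+1\le t+1$. Letting $\lambda\downarrow\lambda^*$, we get
\begin{equation}\label{large}
\theta^*\ge1-2/n>0 .
\end{equation}

Write $L(t)=-\log(1-t)$ and $M(t)=1-m(t)=t-(1-t)L(t)$. For $\lambda\le0$, equation \eqref{deriv} and its integral read
\begin{align*}
H_\lambda'(t)&=nt^{n-1}-\alpha nT(t)+\lambda L(t),\\
H_\lambda(t)-H_\lambda(0)&=(1-\alpha)t^n+\alpha n(1-t)T(t)+\lambda M(t).
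\end{align*}
For $n\ge3$, both expressions vanish at $(\lambda,t)=(\lambda^*,\theta^*)$. Eliminating $\lambda^*$ gives the first equation in \eqref{roots} when $\alpha=0$, and the second when $\alpha=1$. For $n\ge2$ and $\alpha=1$, the condition $H_0'(\theta(0))=0$ gives the third.

The three equations say, respectively, that the following series vanish:
\[
nM-tL=\sum_{j\ge2}\frac{n-j}{j(j-1)}\,t^j,\qquad
\sum_{j\ge2}\Bigl(\frac1{j(j-1)}-\frac1{n+j-2}\Bigr)t^j,\qquad
1-\sum_{j\ge1}\frac{t^j}{n+j-1}.
\]
In each, the coefficients change sign once, from positive to negative. Dividing by a suitable power of $t$ therefore gives a strictly decreasing function. So each root is unique, and each series is positive exactly to the left of its root. The series increase with $n$, and hence so do the roots.

Finally, $T(t)=t^{n-1}\sum_{j\ge1}t^j/(n+j-1)>t^{n-1}L(t)/n$. At $t=\theta_b$, the second equation in \eqref{roots} thus gives $nM>tL$. Hence $\theta_b<\theta_s$ and $p_s<p_b$. Since \eqref{k} is decreasing in $p^*$, it follows that $k_b\le k_s$. \qed

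\subsection{Proof of Corollary \ref{limit}}

By \eqref{large}, $p^*\to0$. So Case 2 applies for large $n$, and $k\to p$ by \eqref{k}. The optimal signal $x$ has mean $p$ and is at least $k$. Therefore $\mathbb E|x-p|=2\,\mathbb E(p-x)^+\le2(p-k)\to0$. \qed

\end{document}
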